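# Tight Cost Bounds for Bidding with First-layer Data in Multi-layer Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-layer first-price auction, a bidder sees the competing prices in its own exchange but not in the others. We determine how much a budgeted campaign can save by knowing the hidden price distributions, comparing expected rewards at equal expected spending. We assume that the first-layer distribution is known, that the two layers are independent given the request, and that at every price the visible exchange holds the top competing bid with probability at least $p$. The best guarantee available from first-layer distributions and a pacing multiplier is then exactly the fraction $\rho^*(p)$ of the optimal reward defined by

$$\int_p^{\rho^*(p)}\frac{(1-\sqrt{pa})^2}{1-a}\,da=(1-p)^2 .$$

We give an explicit randomized rule with this guarantee and an example that rules out any improvement. The curve extends the constant $1-1/e$ of prior-free procurement, which is its limit as $p\to0$. At $p=1/2$ the worst-case loss is 9.7%, against 25% for a bidder that ignores the hidden layer. For log-concave first-layer CDFs and $p>3-2\sqrt2$, we also find the tight constant. A deterministic rule attains it, and the loss at $p=1/2$ is 4.3%. Without independence, the best guarantee is $1-1/e$ for every $p<1$.

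## 1 Introduction

A display ad is often sold in stages. A demand-side platform (DSP) bids in an exchange, and that exchange's winner meets the winners of other exchanges in a header auction. The DSP may be told the highest competing bid in its own exchange. About the other exchanges, it learns only whether it won in the end.

Si, Gultekin, Blanchet, and Flores [11] formulated this problem and proposed a two-step algorithm. The first step fits the visible distribution from reported prices. The second fits the hidden distribution from win/loss labels. The bid maximizes surplus against the product of the two CDFs. They evaluate algorithms by cost per unit of reward (CPX) at balanced spending, and report savings of 0.3% to 1.5% over a benchmark trained on labels alone.

We ask how much the second step, or a refinement of it, can be worth in that metric. A bidder that overlooks the hidden layer bids too low, but its pacing controller responds by raising all bids until the budget is spent. The loss that remains comes from dividing the budget badly among requests. The question is how small this loss can be made without learning which requests face strong hidden competition.

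We answer it in terms of a lower bound $p$ on the visible exchange's share of top competing bids. Throughout, the first-layer distribution is known and competitors do not react to the DSP. Our results are as follows, with independent layers assumed in (1)–(3).

(1) The best reward guarantee for first-layer bidding is exactly $\rho^*(p)$, for every $p\in(0,1)$ (Theorems 1 and 3). The optimal rule has the form of the two-step bid, with a random intercept in place of the fitted one.

(2) The same constant limits improvements to the two-step algorithm. Suppose that both of its CDFs are exact. Additional features describing the hidden exchanges can then reduce CPX by at most the fraction $1-\rho^*(p)$, provided the assumptions hold given those features. This is tight (Corollary 1).

(3) For log-concave first-layer CDFs, which include the log-normal model of [11], we give a deterministic rule that is optimal among all randomized rules when $p>3-2\sqrt2$ (Theorems 2 and 4). For both classes, we also find the exact cost of ignoring the hidden layer (Proposition 1).

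(4) If the layers may be dependent, first-layer distributions do not improve the worst-case guarantee at all, however close $p$ is to one (Proposition 3).

Section 2 sets up the model. Section 3 presents the bidding rules and Section 4 the matching examples. Section 5 evaluates the constants, and Section 6 concludes. The main proofs are in Appendix A.

### 1.1 Related Work

The closest result is that of Anari, Goel, and Nikzad [1]. They show that a budgeted buyer who knows nothing about sellers' costs can obtain a $1-1/e$ fraction of the optimal value in a large market, and no more. This is the endpoint $p=0$ of our problem. Rubinstein and Zhao [10] study that problem beyond the worst case, through instance optimality and smoothed budgets. Our buyer instead has partial information about each supply curve, and the optimal rule depends on that information.

Definition 1 below is in the spirit of the smoothness inequalities of Syrgkanis and Tardos [12]. Their random first-price bid is the one used in Proposition 3. Splitting a market with flat pooled surplus into segments, as our main example does, is a familiar device; see [1] and Bergemann, Brooks, and Morris [3]. The first constant in Proposition 1 is the reciprocal of Roughgarden's price of anarchy for polynomial latencies [9]. Proposition 2 uses the pacing argument of Balseiro, Lu, and Mirrokni [2].

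Kasberger and Schlag [6] and Qu et al. [8] study robust first-price bidding with surplus objectives. Hartline [5] surveys robust guarantees for auctions, and Kroll, Schäfer, and Tsikiridis [7] give tight equilibrium welfare bounds under budgets. Despotakis, Ravi, and Sayedi [4] analyze how header bidding affects the exchanges' choice of format. We know of no earlier tight guarantee that uses the price distribution of one exchange among several.

## 2 Preliminaries on Campaigns and Hidden Exchanges

A campaign has a finite measure $\nu$ on request types $x$. An impression of type $x$ yields expected reward $U_x>0$, where $\int U_x\,d\nu<\infty$. The highest competing bid is $V^{(1)}$ in the DSP's exchange and $V^{(2)}$ elsewhere. Their CDFs on $[0,\infty)$ are $G_x$ and $H_x$. A bid $b$ wins if $b\ge V:=\max\{V^{(1)},V^{(2)}\}$, which has probability $F_x(b)$. Atoms are allowed.

Fix $p\in(0,1)$ and put $M=1/p$. Our first assumption is the one made in [11].

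**Assumption 1.** *The two layers are independent given the type, so $F_x=G_xH_x$.*

**Assumption 2.** *For every type and all $0\le b\le c$, we have $H_x(b)\,G_x(c)^{M-1}\ge H_x(c)\,G_x(b)^{M-1}$.*

When densities $g,h$ exist, Assumption 2 says that for almost every $b$ under the law of $V$,

$$\mathbb P\big(V^{(1)}=V\mid V=b\big)=\frac{g(b)H(b)}{g(b)H(b)+G(b)h(b)}\ge p .$$

It holds, for example, if each type is sold through at most $M$ i.i.d. exchanges, whose number may vary with the type. Dropping the subscript $x$, we will use two consequences:

$$H(b)\ge H(c)\min\big\{1,(G(b)/G(c))^{M-1}\big\}\qquad\text{if }G(c)>0,\tag{1}$$

$$F(c)\le F(b)\,(G(c)/G(b))^{M}\qquad\text{if }b\le c\text{ and }G(b)>0.\tag{2}$$

A *policy* $\pi$ assigns a random bid $b_x$ to each type. Its reward and spending are

$$R(\pi)=\int U_x\,\mathbb E[F_x(b_x)]\,d\nu,\qquad S(\pi)=\int\mathbb E[b_xF_x(b_x)]\,d\nu .$$

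Let $\mathrm{CPX}=S/R$ and $\mathrm{OPT}(B)=\sup\{R(\pi):S(\pi)\le B\}$. At equal spending, $R(\pi)\ge\rho R(\pi')$ means that switching to $\pi'$ lowers CPX by at most the fraction $1-\rho$.

A *first-layer policy* is one whose bid distribution depends on $x$ only through $(U_x,G_x)$. A *rule* maps a CDF $G$ and a value $v>0$ to a random bid in $[0,v]$. Given a pacing multiplier $\lambda>0$, a rule defines the first-layer policy $\pi_\lambda$ that uses $v=\lambda U_x$.

**Definition 1** (Certificate)**.** A rule *certifies* $\rho$ if, for every $v$ and every pair $(G,H)$ under consideration, its bid satisfies

$$\mathbb E[(v-b)F(b)]\ \ge\ \sup_{c\ge0}\,(\rho v-c)F(c).\tag{3}$$

The next lemma converts certificates into CPX guarantees and gives a converse.

**Lemma 1.** *(i) Suppose a rule certifies $\rho$. Then $R(\pi_\lambda)\ge\rho R(\pi')$ for every $\lambda$ and every policy $\pi'$ with $S(\pi')\le S(\pi_\lambda)$. Moreover, for any $B,\epsilon>0$, a mixture of at most two policies $\pi_\lambda$, chosen from their total spending alone, spends at most $B$ and earns at least $\rho\,\mathrm{OPT}(B)/(1+\epsilon)-\epsilon$.*

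*(ii) Suppose all types have $U_x=1$ and the same $G_x$. Let $\bar F=\int F_x\,d\nu$. If a policy $\pi'$ satisfies*

$$\sup_{b\ge 0}\,(1-b)\bar F(b)\le\rho R(\pi')-S(\pi'),\tag{4}$$

*then every first-layer policy spending at most $S(\pi')$ earns at most $\rho R(\pi')$.*

*Proof.* Integrating (3) gives, for any $\pi'$ with finite spending,

$$\lambda R(\pi_\lambda)-S(\pi_\lambda)\ge\rho\lambda R(\pi')-S(\pi').\tag{5}$$

This proves the first claim. Since $S(\pi_\lambda)\le\lambda\int U_x\,d\nu$, some $\lambda_0$ spends at most $B$. Put $\lambda_j=\lambda_0(1+\epsilon)^j$. If $j$ is the first index that spends more than $B$, mix $\pi_{\lambda_{j-1}}$ and $\pi_{\lambda_j}$ to spend exactly $B$. Averaging (5) shows that the mixture has $\lambda_jR\ge\rho\lambda_{j-1}\mathrm{OPT}(B)$. If there is no such index, apply (5) with $\lambda_j\ge B/\epsilon$.

In (ii), a first-layer policy uses the same bid distribution for all types. Hence $R-S=\mathbb E[(1-b)\bar F(b)]$, and (4) gives the claim. ∎

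## 3 Bidding with First-layer Data

### 3.1 Ignoring the Hidden Layer

The *plug-in rule* treats the auction as having one layer. It bids the smallest maximizer of $(v-b)G(b)$ on $[0,v]$. We call $G$ log-concave if $\log G$ is concave on the interval where $G>0$.

**Proposition 1.** *Under Assumptions 1 and 2, the plug-in rule certifies $1-(1-p)p^{p/(1-p)}$. For log-concave $G$, it certifies $p(1+\log(1/p))$. In each class there are campaigns in which its reward, divided by the optimal reward at the same spending, is arbitrarily close to the stated constant.*

Both constants tend to zero with $p$. For $p\le1/3$, the first is already below the guarantee $1-1/e$ that is available with no data.

### 3.2 The Random-intercept Algorithm

Let $\rho^*(p)\in(p,1)$ solve

$$\int_p^{\rho^*(p)}\frac{(1-\sqrt{pa})^2}{1-a}\,da=(1-p)^2.\tag{6}$$

The solution exists and is unique because the integrand is positive and the integral diverges at $1$.

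**Algorithm 1** The random-intercept rule

1. **Input:** the CDF $G$, the value $v$, and the share $p$. Set $\rho=\rho^*(p)$.
2. For $z>0$, let $b_z$ be the smallest maximizer on $[0,\rho v]$ of
$$(\rho v-b)\,G(b)\,\hat H_z(b),\qquad\text{where }\hat H_z(b)=\frac{G(b)^{M-1}}{G(b)^{M-1}+z}.$$
3. Set
$$\omega(z)=\frac{\rho v-b_z}{v-b_z}\cdot\frac{G(b_z)^{M-1}}{(G(b_z)^{M-1}+z)^2}.$$
4. **Return** $b_z$ with probability $\omega(z)\,dz$, and $0$ with the remaining probability.

The function $\hat H_z$ is the logistic function of $(M-1)\log G(b)-\log z$. Step 2 therefore has the form of the two-step optimization in [11], with a logistic model for the hidden layer whose intercept is random.

**Theorem 1.** *For every CDF $G$ we have $\int_0^\infty\omega(z)\,dz\le1$, so Algorithm 1 is well defined. Under Assumptions 1 and 2, it certifies $\rho^*(p)$.*

The density $\omega$ is chosen to make (3) hold for all admissible $H$ at once. The main work is to bound its mass uniformly over $G$. A change of variables reduces this to a pointwise maximization, which produces (6).

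### 3.3 Log-concave Distributions

For log-concave $G$, the relevant constant is

$$\rho_{\rm lc}(p)=\inf_{\sigma>0,\ 0\le b\le c\le1}\ \max\Big\{(1-b)e^{b/\sigma},\ \ c+(1-b)e^{-M(c-b)/\sigma}\Big\}.\tag{7}$$

Taking $\sigma=1$, a small $b>0$, and $c$ slightly above $b$ shows that $\rho_{\rm lc}(p)<1$.

**Algorithm 2** A deterministic rule

1. **Input:** $G$, $v$, and $p$. Set $\rho=\rho_{\rm lc}(p)$.
2. Compute $A=\max_{0\le c\le\rho v}(\rho v-c)G(c)^M$.
3. **Return** the smallest $b\ge0$ with $(v-b)G(b)^M\ge A$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 certifies $\rho_{\rm lc}(p)$ for log-concave $G$, for every $p\in(0,1)$. The CDF $H$ need not be log-concave.*

### 3.4 Online Pacing

A standard controller preserves these guarantees under a hard budget. Suppose $T$ requests are drawn i.i.d. from a probability measure $\nu$, with $U_x\le1$ and $G_x(1)=1$. Let the budget be $\beta T$, where $0<\beta\le1$.

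Start with $\mu_1=0$. In round $t$, apply the rule with $v=U_{x_t}/\mu_t$, or bid $1$ if $\mu_t=0$. After paying $s_t$, set

$$\mu_{t+1}=\max\{0,\ \mu_t+(s_t-\beta)/\sqrt T\}.$$

Stop bidding when less than one unit of budget remains.

**Proposition 2.** *In this setting, under Assumptions 1 and 2, Algorithm 1 respects the budget and earns at least $\rho^*(p)\,T\,\mathrm{OPT}(\beta)-2\sqrt T/\beta^2$ in expectation. If every $G_x$ is log-concave, the same holds for Algorithm 2 with $\rho_{\rm lc}(p)$.*

## 4 Lower Bounds on the Cost

### 4.1 Matching Examples

The following bounds apply to every first-layer policy, including one chosen with full knowledge of the campaign. In particular, exact knowledge of the pooled win curve does not help.

**Theorem 3.** *For every $p\in(0,1)$, there are a campaign satisfying Assumptions 1 and 2 and a budget $B>0$ such that every first-layer policy spending at most $B$ earns at most $\rho^*(p)\,\mathrm{OPT}(B)$.*

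The example is explicit. Write $\rho=\rho^*(p)$ and $\bar b=(\rho-p)/(1-p)$. The types are numbers $c\in[0,\bar b]$, all with $U_c=1$, and

$$G(b)=C\big(\sqrt{1-b}+\sqrt{\rho-b}\big)^{-2\sqrt p}\ \text{ on }[0,\bar b],\qquad H_c(b)=\min\Big\{1,\Big(\frac{G(b)}{G(c)}\Big)^{M-1}\Big\}.\tag{8}$$

The constant $C$ makes $G(\bar b)=1$. For integer $M$, the hidden layer consists of $M-1$ copies of the visible exchange, each conditioned on not exceeding $c$. We weight the types so that all bids in $[0,\bar b]$ have the same pooled surplus.

The CDF in (8) is not log-concave. In the log-concave class, two types suffice.

**Theorem 4.** *Let $3-2\sqrt2<p<1$ and $\rho>\rho_{\rm lc}(p)$. There are a two-type campaign satisfying Assumptions 1 and 2, with log-concave CDFs in both layers, and a budget $B>0$ such that every first-layer policy spending at most $B$ earns at most $\rho\,\mathrm{OPT}(B)$.*

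In this range, randomization cannot improve on Algorithm 2.

### 4.2 Improving the Two-step Algorithm

Suppose now that the DSP observes features that determine $(U_x,G_x)$ but may not determine $H_x$. The *exact two-step algorithm* maximizes $(\lambda U-b)G(b)\bar H(b)$, where $\bar H$ is the true hidden-layer CDF given these features. This is the algorithm of [11] without estimation error.

**Corollary 1.** *Suppose the full types satisfy Assumptions 1 and 2. At equal spending, no policy, even one that observes the full type, has CPX below $\rho^*(p)$ times that of the exact two-step algorithm. This factor is attained in some campaign. If every $G_x$ is log-concave, the bound also holds with $\rho_{\rm lc}(p)$.*

The bound holds campaign by campaign. So a spending-weighted average of log-CPX changes, the analogue here of the estimand in [11], is at least $\log\rho^*(p)$.

### 4.3 Dependent Exchanges

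The share condition makes sense without independence, but it then has no worst-case value.

**Proposition 3.** *Replace Assumptions 1 and 2 by the condition that $\mathbb P(V^{(1)}=V\mid V)\ge p$ for every type. A rule that ignores $G$ certifies $1-1/e$. For every $p<1$ and $\epsilon>0$, there are such a campaign and a budget $B>0$ for which every first-layer policy spending at most $B$ earns at most $(1-1/e+\epsilon)\mathrm{OPT}(B)$.*

## 5 Numerical Results

Table 1 evaluates the constants numerically. Each entry is a rounded value of a tight worst-case ratio.

Table 1: Guaranteed fraction of the optimal reward at equal spending

| Setting | Rule | $p=1/2$ | $p=1/3$ | $p=1/4$ | $p=1/5$ |
|---|---|---|---|---|---|
| Independent, any $G$ | Plug-in | 0.750 | 0.615 | 0.528 | 0.465 |
| Independent, any $G$ | Optimal | 0.903 | 0.857 | 0.829 | 0.810 |
| Independent, log-concave $G$ | Plug-in | 0.847 | 0.700 | 0.597 | 0.522 |
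| Independent, log-concave $G$ | Optimal | 0.957 | 0.911 | 0.876 | 0.849 |
| Dependent, any $G$ | Optimal | 0.632 | 0.632 | 0.632 | 0.632 |

As $p\to0$, equation (6) becomes $-\log(1-\rho^*)=1$, which gives $1-1/e$. For $p\to1$, substitute $a=1-(1-p)t$. Then $(1-\sqrt{pa})/(1-p)\to(1+t)/2$ uniformly on $[0,1]$, so

$$1-\rho^*(p)\sim\kappa\,(1-p),\qquad\text{where }\int_\kappa^1\frac{(1+t)^2}{4t}\,dt=1\text{ and }\kappa\approx0.160 .$$

Even a small hidden share therefore has a first-order cost in the worst case.

The gains measured in [11] are relative to a different benchmark, so Table 1 neither bounds nor predicts them.

## 6 Conclusion

For independent layers and a known first-layer distribution, we determined the largest saving that knowledge of the hidden layer can bring over the best first-layer rule. It is $1-\rho^*(p)$ when the visible share is at least $p$. The same number is the largest saving over the exact two-step algorithm from further features about the hidden layer, as long as they preserve our assumptions.

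Two questions remain open. We have not determined the optimal log-concave constant for $p\le3-2\sqrt2$. We have also held competitors fixed, and the corresponding bounds when all DSPs adapt are unknown to us.

## References

[1] N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In *FOCS*, 2014.

[2] S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[3] D. Bergemann, B. Brooks, and S. Morris. The limits of price discrimination. *American Economic Review*, 2015.

[4] S. Despotakis, R. Ravi, and A. Sayedi. First-price auctions in online display advertising. *Journal of Marketing Research*, 2021.

[5] J. Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

[6] B. Kasberger and K. Schlag. Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science*, 2024.

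[7] T. Kroll, G. Schäfer, and A. Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.

[8] Y. Qu et al. Double distributionally robust bid shading for first price auctions. Preprint, 2024.

[9] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 2003.

[10] A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. In *ITCS*, 2023.

[11] N. Si, S. Gultekin, J. Blanchet, and A. Flores. Optimal bidding and experimentation for multi-layer auctions in online advertising. Preprint, 2022.

[12] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *STOC*, 2013.

## Appendix A Proofs

When proving (3), we rescale prices so that $v=1$. Only bids $c<\rho$ with $G(c)>0$ need to be checked, since for all others $(\rho-c)F(c)\le0$. CDFs are upper semicontinuous, so the maximizers and smallest bids in our rules exist.

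### Appendix A.1 Proofs of Results in Section 3

*Proof of Proposition 1.* Differentiation shows that the two constants are

$$\rho_0=\min_{0\le c\le1}\{c+(1-c)^M\},\qquad\rho_1=\min_{c\ge0}\{c+e^{-Mc}\},$$

with minimizers in $(0,1)$. Let $b$ be the plug-in bid and $y=1-b$. We may assume $yG(b)>0$. For $c\le b$,

$$(1-c)F(c)\le(1-c)G(c)H(b)\le yF(b).$$

For $b<c<\rho_0$, optimality of $b$ gives $G(c)/G(b)\le y/(1-c)$. Using (2) and $\rho_0-c\le(1-c)^M$, we obtain $(\rho_0-c)F(c)\le y^MF(b)\le yF(b)$.

Suppose $G$ is log-concave. Optimality bounds the right derivative of $\log G$ at $b$ by $1/y$. Writing $c=b+yt$ with $t\ge0$, we get $G(c)/G(b)\le e^t$, and so $F(c)\le e^{Mt}F(b)$. Also $\rho_1-c\le y(\rho_1-t)\le ye^{-Mt}$. Together these give (3).

For tightness, let $c$ be the relevant minimizer. Take two types with $U_i=1$ and $H_i=G_i^{M-1}$.

- Type 1 has mass $1$. On $[0,c]$, let $G_1(b)=(1-c)/(1-b)$ in the general case and $G_1(b)=e^{b-c}$ in the log-concave case.
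- Type 2 has mass $c/(1-\epsilon)$ and $G_2(b)=\mathbb I\{b\ge1-\epsilon\}$.

For $\lambda\in(1-\epsilon,1)$, the rule bids $0$ on type 1 and $1-\epsilon$ on type 2. It spends $c$ and earns $G_1(0)^M+c/(1-\epsilon)$. Bidding $c$ on type 1 and $0$ on type 2 spends $c$ and earns $1$. Let $\epsilon\to0$. ∎

*Proof of Theorem 1.* If $G=0$ on $[0,\rho)$, then $\omega=0$ and there is nothing to prove. Otherwise, define $u(b)=G(b)^{1-M}\ge1$ on $D=\{b\in[0,\rho):G(b)>0\}$, and let

$$A(z)=\max_{b\in D}\frac{(\rho-b)G(b)}{1+zu(b)}.$$

The maximum is attained at $b_z$. Put $u_z=u(b_z)$ and $a_z=(\rho-b_z)/(1-b_z)\in(0,\rho]$. Then $\omega(z)=a_zu_z/(1+zu_z)^2$.

**(1) Envelope identities.** The function $1/A$ is a minimum of affine functions of $z$ with positive slopes and intercepts. It is therefore concave and locally Lipschitz on $(0,\infty)$. As $z$ grows, the slope of the active line cannot increase and its intercept cannot decrease. Their ratio is $u_z$, so $u_z$ is non-increasing.

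Wherever $1/A$ is differentiable, its derivative is the active slope. Hence, almost everywhere,

$$-A'(z)=\frac{A(z)u_z}{1+zu_z}=(1-b_z)G(b_z)\,\omega(z),\qquad (zA(z))'=\frac{-A'(z)}{u_z}.\tag{A.1}$$

Also $A(z)\le1/(1+z)$. Thus $A(z)\to0$ as $z\to\infty$, and $zA(z)\to0$ as $z\to0$.

**(2) The certificate.** Fix $c\in D$. Choose $z_0\in[0,\infty]$ such that $u_z\ge u(c)$ for $z<z_0$ and $u_z\le u(c)$ for $z>z_0$. By (1) and (A.1),

$$\begin{aligned}
\int_0^\infty(1-b_z)F(b_z)\,\omega(z)\,dz
&\ge H(c)\int_0^\infty(-A'(z))\min\{1,u(c)/u_z\}\,dz\\
&=H(c)\Big[u(c)\int_0^{z_0}(zA)'\,dz-\int_{z_0}^\infty A'\,dz\Big]\\
&=H(c)\,A(z_0)\,(1+z_0u(c))\\
&\ge(\rho-c)F(c).
\end{aligned}$$

The last step is the definition of $A$. If $z_0$ is $0$ or $\infty$, the third line is read as a limit. This proves (3), provided that $\omega$ has mass at most one.

**(3) A change of variables.** Define

$$w_z=\frac{1+Mzu_z}{1+zu_z}\in(1,M),\qquad\theta(z)=\frac{\log z}{M-1}-\log A(z).$$

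Then $zu_z=(w_z-1)/(M-w_z)$ and $1+zu_z=(M-1)/(M-w_z)$. By (A.1), almost everywhere,

$$z\theta'(z)=\frac{w_z}{M-1},\qquad z\omega(z)=\frac{a_z(w_z-1)(M-w_z)}{(M-1)^2}.$$

So $\theta$ is a locally Lipschitz increasing bijection from $(0,\infty)$ to $\mathbb R$, and

$$\omega(z)=J(a_z,w_z)\,\theta'(z),\qquad J(a,w):=\frac{a(w-1)(M-w)}{(M-1)w}.\tag{A.2}$$

The value $\theta(z)$ is determined by $(a_z,w_z)$, through a formula that does not involve $G$. Indeed, $\log G(b_z)=-\log u_z/(M-1)$ and $\rho-b_z=(1-\rho)a_z/(1-a_z)$. Substituting into $A(z)$ gives $\theta(z)=\Theta(a_z,w_z)$, where

$$\Theta(a,w)=\psi(w)-\log\frac{(1-\rho)a}{1-a},\qquad\psi(w)=\frac1{M-1}\log\frac{w-1}{M-w}+\log\frac{M-1}{M-w}.$$

The function $\psi$ maps $(1,M)$ onto $\mathbb R$, with $\psi'(w)=w/((w-1)(M-w))$.

**(4) Pointwise maximization.** On a level curve of $\Theta$, the coordinate $a$ increases from $0$ to $1$ as $w$ runs through $(1,M)$, and $d\log a/dw=(1-a)\psi'(w)$. Along this curve,

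$$\frac{d\log J}{dw}=\frac{(1-a)w}{(w-1)(M-w)}+\frac1{w-1}-\frac1{M-w}-\frac1w=\frac{M-aw^2}{w(w-1)(M-w)}.$$

So $J$ increases while $a<M/w^2$ and decreases afterwards. Subject to $a\le\rho$, it is largest at the unique point where the level curve meets the graph of the non-increasing function

$$\gamma(w)=\min\{\rho,\,M/w^2\}.$$

The map $w\mapsto\Theta(\gamma(w),w)$ is a piecewise smooth increasing bijection from $(1,M)$ to $\mathbb R$. Bound $J$ in (A.2) by its maximum on each level curve, and change variables from $z$ to $\theta$ and then to $w$. This gives

$$\begin{aligned}
\int_0^\infty\omega\,dz&\le\int_1^MJ(\gamma(w),w)\Big[\psi'(w)-\frac{\gamma'(w)}{\gamma(w)(1-\gamma(w))}\Big]dw\\
&=\frac1{M-1}\Big[\int_1^M\gamma(w)\,dw+\int_p^\rho\frac{(w(a)-1)(M-w(a))}{w(a)(1-a)}\,da\Big],
\end{aligned}$$

where $w(a)=\sqrt{M/a}$. Computing the area under $\gamma$ by horizontal slices,

$$\int_1^M\gamma(w)\,dw=(M-1)p+\int_p^\rho(w(a)-1)\,da.$$

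For $w=w(a)$, the two integrands in $a$ add up to

$$\frac{(w-1)(M-aw)}{w(1-a)}=\frac{M(1-\sqrt{pa})^2}{1-a}.$$

Therefore, by (6),

$$\int_0^\infty\omega\,dz\le p+\frac1{1-p}\int_p^\rho\frac{(1-\sqrt{pa})^2}{1-a}\,da=1.\qquad∎$$

*Proof of Theorem 2.* We may assume $A>0$. Let $c^*<\rho$ attain $A$, and let $b\le c^*$ be the bid. For $b\le c<\rho$, inequality (2) gives

$$(\rho-c)F(c)\le\frac{A\,F(b)}{G(b)^M}\le(1-b)F(b).$$

Since $H$ is non-decreasing, it remains to show that $(\rho-c)G(c)\le(1-b)G(b)$ for $c<b$. Suppose this fails at some $c_0\in[0,b)$.

Then $G(c_0)>0$, so log-concavity makes $G$ continuous at $b$. Minimality of $b$ now gives

$$(1-b)G(b)^M=A=(\rho-c^*)G(c^*)^M.$$

Since $1-b>\rho-c^*$, we have $G(c^*)>G(b)$. Define $\sigma>0$ by $G(c^*)/G(b)=e^{(c^*-b)/\sigma}$. Log-concavity implies $G(b)/G(c_0)\ge e^{(b-c_0)/\sigma}$. Hence

$$c_0+(1-b)e^{(b-c_0)/\sigma}<\rho,\qquad c^*+(1-b)e^{-M(c^*-b)/\sigma}=\rho .$$

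Decrease $\sigma$ slightly so that both left sides are below $\rho$. Then evaluate (7) at

$$\sigma'=\frac{\sigma}{1-c_0},\qquad b'=\frac{b-c_0}{1-c_0},\qquad c'=\frac{c^*-c_0}{1-c_0}.$$

Both terms are less than $(\rho-c_0)/(1-c_0)\le\rho$. This contradicts $\rho=\rho_{\rm lc}(p)$. ∎

*Proof of Proposition 2.* We follow [2]. Since $G_x(1)=1$, both rules bid at most $1$, so the budget is respected. Assumption 2 also gives $H_x(1)=1$.

Let $\rho$ be the certified constant and $Q=\rho\,\mathrm{OPT}(\beta)\le1$. Let $r_t$ be the reward in round $t$, and let $\tau$ be the number of rounds in which the controller bids. The event $\{t\le\tau\}$ is determined by the past. On this event,

$$\mathbb E[r_t-\mu_t(s_t-\beta)\mid\text{past}]\ge Q.$$

For $\mu_t>0$ this follows from (5). For $\mu_t=0$ it holds because the bid always wins. Summing,

$$\mathbb E\sum_{t\le\tau}r_t\ge\mathbb E\Big[\tau Q+\sum_{t\le\tau}\mu_t(s_t-\beta)\Big].$$

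Expanding $(\mu_{t+1}-\mu)^2$ and telescoping gives, on every path and for every $\mu\ge0$,

$$\sum_{t\le\tau}\mu_t(s_t-\beta)\ge\mu\sum_{t\le\tau}(s_t-\beta)-\tfrac12(1+\mu^2)\sqrt T .$$

If $\tau=T$, take $\mu=0$. Otherwise $\sum_{t\le\tau}s_t>\beta T-1$, and we take $\mu=Q/\beta$. In both cases the bracket is at least

$$TQ-1/\beta-\tfrac12(1+\beta^{-2})\sqrt T\ \ge\ TQ-2\sqrt T/\beta^2.\qquad∎$$

### Appendix A.2 Proofs of Results in Section 4

*Proof of Theorem 3.* Use (8) with independent layers. Each ratio $H_c/G^{M-1}$ is non-increasing, so Assumption 2 holds. On $[0,\bar b]$, define

$$a(b)=\frac{\rho-b}{1-b},\qquad k(b)=\sqrt{Ma(b)},\qquad K(b)=\frac1{(1-b)G(b)}.$$

Here $a$ decreases from $\rho$ to $p$, so $k$ decreases from $\sqrt{M\rho}<M$ to $1$. Differentiating (8) gives

$$\frac{G'}G=\frac1{(1-b)k},\qquad\frac{K'}K=(k-1)\frac{G'}G\ge0 .$$

Put

$$P=K\,\frac{M-k}{M-1},\qquad Y=K\,G^{1-M}\,\frac{k-1}{M-1}.$$

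The function $P$ is positive and non-decreasing. We define the measure on types by $\nu([0,b])=P(b)$, including an atom at zero.

We first compute the pooled win curve. We have $K=P+G^{M-1}Y$ and $K'=(G^{M-1})'\,Y$. It follows that $P'=-G^{M-1}Y'$. Since $Y(\bar b)=0$,

$$\int H_c(b)\,\nu(dc)=P(b)+G(b)^{M-1}\int_b^{\bar b}G(c)^{1-M}P'(c)\,dc=K(b).$$

Thus $\bar F(b)=1/(1-b)$ on $[0,\bar b]$, and $\bar F$ is constant afterwards. The left side of (4) equals $1$.

Now let $\pi'$ bid $c$ on type $c$, which wins with probability $G(c)$. Integration by parts gives

$$\begin{aligned}
\rho R(\pi')-S(\pi')&=\int(\rho-c)G(c)\,\nu(dc)\\
&=(\rho-\bar b)P(\bar b)+\int_0^{\bar b}P(b)G(b)\Big(1-\frac{a(b)}{k(b)}\Big)db .
\end{aligned}$$

The first term is $a(\bar b)=p$. In the second, we use

$$\frac ak=\sqrt{pa},\qquad PG=\frac{1-\sqrt{pa}}{(1-p)(1-b)},\qquad\frac{db}{1-b}=-\frac{da}{1-a}.$$

By (6),

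$$\rho R(\pi')-S(\pi')=p+\frac1{1-p}\int_p^\rho\frac{(1-\sqrt{pa})^2}{1-a}\,da=1 .$$

Lemma 1(ii), with $B=S(\pi')>0$, completes the proof. ∎

*Proof of Theorem 4.* We may assume $\rho<1$. Choose $(\sigma,b,c)$ for which both terms in (7) are at most $\rho$. This forces $0<b<c<1$.

We claim that $k_0:=\sigma/(1-b)$ lies in $(1,M)$. If $k_0\le1$, then $(1-t)e^{t/\sigma}$ is non-decreasing on $[0,b]$, so the first term is at least $1$. If $k_0\ge M$, then $t+(1-b)e^{-M(t-b)/\sigma}$ is non-decreasing for $t\ge b$, so the second term is at least $1$. Both contradict $\rho<1$.

Let $G(t)=\min\{1,e^{(t-c)/\sigma}\}$ for $t\ge0$. Take two types with $U_i=1$, with $H_1\equiv1$ and $H_2=G^{M-1}$, and with masses $\nu_1,\nu_2$. Then $\bar F=\nu_1G+\nu_2G^M$. Define

$$k(t)=\frac{\nu_1G(t)+M\nu_2G(t)^M}{\bar F(t)},$$

and choose $\nu_1,\nu_2>0$ so that $k(b)=k_0$. On $[0,c]$, the function $L(t)=\log((1-t)\bar F(t))$ satisfies

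$$L'=\frac k\sigma-\frac1{1-t},\qquad L''=\frac{(k-1)(M-k)}{\sigma^2}-\frac1{(1-t)^2}.$$

So $b$ is a stationary point. At any stationary point,

$$\sigma^2L''=-\big(2k^2-(M+1)k+M\big)<0,$$

because $1<M<3+2\sqrt2$ implies $(M+1)^2<8M$. Every stationary point is thus a strict local maximum, so $b$ is the only one and maximizes $L$ on $[0,c]$. Beyond $c$, the function $\bar F$ is constant. Hence $b$ attains the supremum in (4).

The choice of $(\sigma,b,c)$ says that $(1-b)G(b)\le\rho G(0)$ and $(1-b)G(b)^M\le\rho-c$. So (4) holds for the policy that bids $0$ on type 1 and $c$ on type 2. Apply Lemma 1(ii). ∎

*Proof of Corollary 1.* The exact two-step algorithm maximizes $\lambda R-S$ among policies that use the observed features. These include the policies $\pi_\lambda$ of Algorithms 1 and 2. It therefore satisfies (5) with their constants, which gives both bounds.

For tightness, take the campaign of Theorem 3 with constant observed features. At $\lambda=1$, every $b\in[0,\bar b]$ is a two-step bid. It spends $b/(1-b)$ and has $R-S=1$. Since

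$$S(\pi')\le\bar b\,P(\bar b)=\bar b/(1-\bar b),$$

one such bid spends exactly $S(\pi')$. Its reward is $1+S(\pi')=\rho^*(p)R(\pi')$. ∎

*Proof of Proposition 3.* The first claim is known [1, 12]. With $\rho=1-1/e$, draw the bid from the density $1/(1-b)$ on $[0,\rho]$. Then

$$\mathbb E[(1-b)F(b)]=\int_0^\rho F(b)\,db\ge(\rho-c)F(c).$$

For the second claim, assume $\epsilon<1/e$. The distribution with CDF $1/(e(1-b))$ on $[0,1-1/e]$ has mean $1-2/e$. Round it up to multiples of $\epsilon$. This gives a distribution $Q$ on finitely many points $c_1,\dots,c_n<1$, with mean at most $1-2/e+\epsilon$ and with $(1-b)Q([0,b])\le1/e$ for all $b$.

Let $\eta=(1-p)/n$. Type $j$ has mass $Q(\{c_j\})$ and $U_j=1$. For every type, $V^{(1)}$ equals each $c_i$ with probability $\eta$ and equals $1$ with probability $p$. For type $j$, set $V^{(2)}=0$ if $V^{(1)}\in\{c_j,1\}$, and $V^{(2)}=1$ otherwise.

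The visible share is $1$ given $V=c_j$ and at least $p$ given $V=1$. For $b<1$, we have $F_j(b)=\eta\,\mathbb I\{b\ge c_j\}$, so the left side of (4) is at most $\eta/e$. Bidding $c_j$ on type $j$ earns $\eta$ and spends at most $\eta(1-2/e+\epsilon)$. Thus (4) holds with constant $1-1/e+\epsilon$. Lemma 1(ii), which does not use independence, gives the result. ∎
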